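\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{instance}{Instance}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.2in}}

\title{Deterministic algorithms and lower bounds above two for fully online multiprocessor scheduling with testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We present a {\em deterministic} algorithm for fully online makespan scheduling with testing that is
$(1+\varphi+\ln\varphi)$-competitive on $m\ge 3$ identical machines, where $\varphi$ is the Golden ratio.
This ratio is below $3.0993$.
On many machines it improves both the known deterministic ratio $3.2361$ and the known randomized ratio $3.1490$.
As $m$ tends to infinity, it is {\em optimal} among the deterministic algorithms that always use a least loaded machine.

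In this problem the jobs arrive one by one.
A job is either executed for a known upper bound on its processing time,
or tested, which takes a job-dependent time, and then executed for its true processing time.
No lower bound above $2$ was known for many machines.
We prove a lower bound of $2.294$ for all randomized algorithms when $m$ is sufficiently large,
and a lower bound of $2.505$ for all deterministic algorithms when $m\ge 60000$.
We also show that if the optimal makespan is announced in advance, then the best deterministic ratio tends to {\em exactly} $\frac 52$.
\end{abstract}

\section{Introduction}
This paper concerns {\em multiprocessor scheduling with testing}~\cite{DEM20,AE20,AE21,GCL23},
and in particular its competitive ratio when the number of machines is large.

An instance has $m$ identical machines and jobs $J_1,\ldots,J_n$.
The job $J_j$ has a known testing time $t_j$, a known upper bound $u_j$, and a hidden processing time $p_j\in[0,u_j]$.
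Left untested, it occupies one machine for $u_j$ time.
Tested, it reveals $p_j$ and occupies one machine for $t_j+p_j$ time.
Preemption is not allowed, and the objective is the makespan $C_{\max}$.

In the {\em semi-online} problem $P\mid t_j,0\le p_j\le u_j\mid C_{\max}$, all the pairs $(t_j,u_j)$ are given at the start.
Our subject is the {\em fully online} problem $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$.
Here the machine and the testing decision for $J_j$ must be fixed before the scheduler learns whether there is another job.
The outcome of a test is available when the next job arrives.

The fully online problem combines two difficulties.
On one machine, wrong testing decisions cost a factor $\varphi=\frac{\sqrt5+1}2$.
Without testing, online assignment costs a factor below $2$.
Albers and Eckl~\cite{AE21} proposed to study the combination.
For deterministic algorithms on many machines, the known bounds allow its cost to be as low as $2$ or as high as the full product $2\varphi$.
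We rule out both.

\subsection{Previous work on fully online case}
For one machine, the optimal deterministic and randomized ratios are $\varphi$ and $\frac43$.
This is due to D\"urr et al.~\cite{DEM20} for unit testing times, and to Albers and Eckl~\cite{AE20} for general ones.

For $m\ge2$, Albers and Eckl~\cite{AE21} combined the one-machine testing rule with list scheduling~\cite{Gra66}, and obtained the ratio $\varphi(2-\frac1m)$.
They proved deterministic lower bounds of $2$ for all $m\ge 2$ and of $2.0953$ for $m=2$.

The closest work to ours is that of Gong, Chen, Lin and Wang~\cite{GCL23}.
They choose the testing rule at random, again use list scheduling, and come arbitrarily close to the expected ratio
\[
1+\sqrt{(1-\tfrac1m)^2\varphi^2+2(1-\tfrac1m)},
\]
whose limit is about $3.1490$.
For two machines they achieve the expected ratio $2.1839$ and prove a deterministic lower bound of $2.2117$.
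The randomized lower bounds reported there are $1.6522$ for $m=2$, $1.6682$ for $m=3$, and $2-\frac1m$ for larger $m$.

\subsection{Previous work on semi-online case}
When the job list is known, the scheduler may choose the order in which it handles the jobs.
For $m$ tending to infinity, Albers and Eckl~\cite{AE21} gave a deterministic ratio of $3.1016$ and a lower bound of $2$.
Later ratios of $2.8019$ for general and $2.5276$ for unit testing times are reviewed in~\cite{GCL23}.
Those guarantees need the job list in advance and do not carry over to our problem.

\subsection{Other related work}
For the total completion time objective, and its weighted version, see~\cite{DEM20,KLL25,BS26,Roz26}.

The classic problem $P\mid online\mid C_{\max}$ has a deterministic algorithm whose ratio tends to $1.9201$~\cite{FW00}.
Its variant with a known optimal makespan is {\em bin stretching}, introduced by Azar and Regev~\cite{AR01}.
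Geometrically growing jobs were used for randomized lower bounds by Chen et al.~\cite{CVW94} and Sgall~\cite{Sga97}.
Ebenlendr and Sgall~\cite{ES15} obtained a lower bound for related machines by limiting how often one machine can receive such a job.
Our logarithmic potential in Section~4 is in the same spirit.

\subsection{Our results}
Let $\gamma=1+\varphi+\ln\varphi<3.0993$.
Theorem~\ref{thm:guard} gives a deterministic $\gamma$-competitive algorithm for every $m\ge3$.
Its guarantee is better than that of~\cite{AE21} for $m\ge12$, and better than the randomized guarantee of~\cite{GCL23} for $m\ge34$.

Those earlier algorithms look only at $u_j/t_j$ when deciding on a test.
Ours also looks at the machine loads, and skips a test that might finish too late.
Skipping wastes time, but it happens only when even the least loaded machine is high.
Our analysis weights the loads by their ranks, so that the waste is cheap in exactly this situation.
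Like the earlier algorithms, ours always uses a least loaded machine.
Theorem~\ref{thm:list} shows that, as $m$ grows, no deterministic algorithm of this kind beats $\gamma$, however it decides on its tests.

The other lower bounds allow any choice of machines.
Every randomized algorithm has expected ratio above $2.294$ when $m$ is sufficiently large (Theorem~\ref{thm:rand}).
Every deterministic algorithm has ratio at least $\frac52-O(\frac1m)$, even if it knows the optimal makespan (Theorem~\ref{thm:five}).
With that knowledge, the ratio $\frac52$ is achievable for every $m$ (Theorem~\ref{thm:known}).
Without it, no deterministic algorithm is $2.505$-competitive when $m\ge60000$ (Theorem~\ref{thm:strict}).
All our lower bounds use non-uniform testing times.

Table~\ref{tab} collects the bounds.
Two rows are now tight. We do not determine the optimal ratio in the other two.

\begin{table}[htb]
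\begin{center}
\begin{tabular}{l|c|c}
algorithms & earlier~\cite{AE21,GCL23} & this paper\\ \hline
deterministic & $[2,\ 3.2361]$ & $[2.505,\ 3.0993]$\\
deterministic, least loaded machine & $[2,\ 3.2361]$ & $1+\varphi+\ln\varphi$\\
deterministic, optimum known & --- & $5/2$\\
randomized & $[2,\ 3.1490]$ & $[2.294,\ 3.0993]$
\end{tabular}
\end{center}
\caption{The best fully online ratios for general testing times, as $m\to\infty$.\label{tab}}
\end{table}

Section~2 fixes the notation and proves two elementary lemmas.
Section~3 contains the algorithms and Section~4 the lower bounds.
Section~5 states what remains open.

\section{Preliminaries}
Throughout, $m\ge2$.
An offline scheduler spends $\rho_j=\min\{u_j,t_j+p_j\}$ time on $J_j$, which we call the {\em optimal time} of the job.
The optimal offline makespan satisfies
\begin{equation}\label{eq:opt}
C^*\ge\max\Big\{\frac1m\sum_j\rho_j,\ \max_j\rho_j\Big\}.
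\end{equation}
A set of jobs {\em fits on $k$ machines within $B$} if, with their optimal times, they have a schedule of makespan at most $B$ on $k$ machines.

For an algorithm $A$, let $p_j^A$ be the time it spends on $J_j$ and let $C^A$ be its makespan.
The {\em load} of a machine is the sum of $p_j^A$ over its jobs.

\begin{definition}
A deterministic algorithm $A$ is $c$-competitive if $C^A(I)\le c\,C^*(I)$ for every instance $I$.
A randomized algorithm is expected $c$-competitive if $E[C^A(I)]\le c\,C^*(I)$ for every fixed instance $I$.
A {\em list algorithm} is one that assigns every job to a least loaded machine.
\end{definition}

An algorithm learns $\rho_j$ if it tests $J_j$.
Otherwise it still knows the lower bound $\tau_j=\min\{t_j,u_j\}$.
We therefore define the {\em certified time} of $J_j$ as $\sigma_j=\rho_j$ if $J_j$ is tested, and $\sigma_j=\tau_j$ if it is not.
In both cases $\sigma_j\le\rho_j\le p_j^A$.
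The {\em Golden rule}~\cite{DEM20,AE20} tests $J_j$ if and only if $u_j>\varphi t_j$.

\begin{lemma}{\rm\cite{DEM20,AE20}}\label{lem:gold}
If the decision on $J_j$ follows the Golden rule, then $p_j^A\le\varphi\sigma_j$.
\end{lemma}
\begin{proof}
An untested job has $u_j\le\varphi\tau_j$.
For a tested job, either $p_j^A=\rho_j$, or $\rho_j=u_j$ and $p_j^A\le t_j+u_j\le(1+\frac1\varphi)u_j=\varphi u_j$.
\end{proof}

The next lemma controls the optimum in two of our lower bounds. For a job sequence, define
\begin{equation}\label{eq:B}
B_1=1,\qquad B_{j+1}=B_j+\frac{\rho_j}{m-1}.
\end{equation}

\begin{lemma}\label{lem:pack}
If $\rho_i\le B_i$ for all $i\le j$, then the optimal makespan of $J_1,\ldots,J_j$ is at most $B_j$.
\end{lemma}
\begin{proof}
Give $J_j$ a machine of its own.
Take the other jobs in non-increasing order of optimal time, and put each on the least loaded of the other $m-1$ machines.
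Consider one of them, of optimal time $s$, and let $i$ be the smallest index with $\rho_i\ge s$.
Then $B_i\ge s$.
The jobs placed before the one considered have indices in $[i,j)$, so their total time is at most $(m-1)(B_j-B_i)\le(m-1)(B_j-s)$.
Hence it starts by time $B_j-s$.
\end{proof}

\section{Deterministic algorithms}
We first present the $\gamma$-competitive algorithm {\sc Guard}, and then the algorithm for a known optimum.
{\sc Guard} is described in Figure~\ref{fig:guard}.
It follows the Golden rule unless doing so endangers the ratio $\gamma$.
By Eq.~(\ref{eq:opt}), its estimate $Z$ never exceeds $C^*$.

\begin{figure}[htb]
\begin{center}
\framebox{\begin{minipage}{0.93\textwidth}
Algorithm {\sc Guard}. When the job $J_j$ arrives:
\begin{enumerate}
\item Let $L$ be the minimum load, let $V=\frac1m\sum_{i<j}\sigma_i$, and let
$Z=\max\{V+\frac{\tau_j}m,\ \tau_j,\ \sigma_1,\ldots,\sigma_{j-1}\}$.
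\item Assign $J_j$ to a machine of load $L$, and decide as follows:
\begin{itemize}
\item[2.1] if $u_j>\varphi t_j$, test $J_j$ unless $L+t_j+u_j>\gamma\max\{Z,u_j\}$;
\item[2.2] if $u_j\le\varphi t_j$, leave $J_j$ untested unless $L+u_j>\gamma Z$.
\end{itemize}
\end{enumerate}
\end{minipage}}
\end{center}
\caption{The algorithm {\sc Guard}.\label{fig:guard}}
\end{figure}

The analysis uses the constants
\[
w=\frac1{\varphi^2}\approx0.3820\quad\mbox{and}\quad h=\frac2\varphi+\ln\varphi\approx1.7173,
\]
which satisfy $\gamma=1+w+h$.
Let $x_0=\frac{\ln\varphi}h$, and define on $[0,1]$ the function
\[
F(x)=\begin{cases}
\frac wh(e^{hx}-1), & x\le x_0,\\
F(x_0)+\frac{x-x_0}\varphi, & x>x_0.
\end{cases}
\]
Since $we^{hx_0}=\frac1\varphi$, this function is increasing, convex and differentiable, and
\begin{equation}\label{eq:F}
F'(x)=\min\Big\{w+hF(x),\ \frac1\varphi\Big\},\qquad hF(1)=\frac1{\varphi^3}+\frac2{\varphi^2}=1.
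\end{equation}
For a schedule, let $N(y)$ be the fraction of the machines whose load exceeds $y$. Its {\em potential} is
\[
\Psi=\int_0^\infty F(N(y))\,dy.
\]
This is a weighted sum of the loads in which the most loaded machines have the smallest weights.
As $N(y)=1$ for $y<L$, Eq.~(\ref{eq:F}) gives
\begin{equation}\label{eq:L}
L\le h\Psi.
\end{equation}

\begin{lemma}\label{lem:step}
Suppose a machine of minimum load $L$ receives a job that takes $a$ time, and the potential changes from $\Psi$ to $\Psi^+$. Then
\[
m(\Psi^+-\Psi)\le\min\Big\{\frac a\varphi,\ wa+h\Psi^+-L\Big\}.
\]
\end{lemma}
\begin{proof}
The new fraction $N^+(y)$ is $N(y)+\frac1m$ on $[L,L+a)$ and $N(y)$ elsewhere. By convexity,
\[
m(\Psi^+-\Psi)\le\int_L^{L+a}F'(N^+(y))\,dy.
\]
By Eq.~(\ref{eq:F}), this integral is at most $\frac a\varphi$, and it is also at most
\[
wa+h\int_L^\infty F(N^+(y))\,dy=wa+h(\Psi^+-LF(1))=wa+h\Psi^+-L.
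\]
\end{proof}

\begin{lemma}\label{lem:inv}
If $m\ge3$, then $\Psi\le V$ whenever a job arrives at {\sc Guard}. Consequently $L\le hZ$.
\end{lemma}
\begin{proof}
Initially $\Psi=V=0$.
Suppose $\Psi\le V$ when $J_j$ arrives, so that $L\le hZ$ by Eq.~(\ref{eq:L}).
Let $a=p_j^A$ and $V^+=V+\frac{\sigma_j}m$. We must show $\Psi^+\le V^+$.

If $a\le\varphi\sigma_j$, this follows from the first bound of Lemma~\ref{lem:step}.
By Lemma~\ref{lem:gold}, that covers every job handled by the Golden rule.
Otherwise it suffices to prove
\begin{equation}\label{eq:suff}
wa+hV^+-L\le\sigma_j.
\end{equation}
Indeed, $m>h$, and the second bound of Lemma~\ref{lem:step} then yields
\[
(m-h)\Psi^+\le m\Psi+wa-L\le mV+\sigma_j-hV^+=(m-h)V^+.
\]

\noindent{\bf Case 1:} Step 2.1 leaves $J_j$ untested.
Then $a=u_j$, $\sigma_j=t_j$ and $V^+\le Z$. With $Y=\max\{Z,u_j\}$ we have
\[
t_j>\gamma Y-u_j-L\ge(w+h)Y-L\ge wa+hV^+-L,
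\]
which gives Eq.~(\ref{eq:suff}).

\noindent{\bf Case 2:} Step 2.2 tests $J_j$.
Since $L+u_j>\gamma Z$, $L\le hZ$ and $\tau_j\le Z$, we have
\begin{equation}\label{eq:forced}
u_j>(1+w)Z\quad\mbox{and}\quad t_j=\tau_j\le Z.
\end{equation}
If $a=\sigma_j$ we are done, so assume $\sigma_j=u_j$.
From $u_j\le\varphi t_j$ we get $a\le t_j+u_j\le\varphi^2Z$, that is, $wa\le Z$.
We also get $V^+\le Z+\frac{u_j-t_j}m\le(1+\frac1{3\varphi})Z$.
As $\frac h{3\varphi}<w$, it follows that $hV^+\le(h+w)Z$.
Therefore $wa+hV^+-L\le\gamma Z-L<u_j=\sigma_j$.
\end{proof}

\begin{theorem}\label{thm:guard}
For every $m\ge3$, {\sc Guard} is $(1+\varphi+\ln\varphi)$-competitive for $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$.
\end{theorem}
\begin{proof}
We show that each job $J_j$ completes by time $\gamma C^*$, using $L\le hZ$ and $Z\le C^*$.

Suppose $J_j$ is untested.
In Step 2.2 this means $L+u_j\le\gamma Z$.
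In Step 2.1, either $u_j\le Z$, or
\[
hZ\ge L>\gamma u_j-(t_j+u_j)\ge(\gamma-\varphi)u_j.
\]
Since $\frac h{\gamma-\varphi}<1.16<1+w$, both alternatives give $L+u_j\le(h+1+w)Z=\gamma Z$.

Suppose $J_j$ is tested.
If $p_j^A=\rho_j$, then it completes by time $(h+1)C^*$.
Otherwise $\rho_j=u_j\le C^*$, and it suffices to show $L+t_j+u_j\le\gamma\max\{Z,u_j\}$.
Step 2.1 checks this condition.
In Step 2.2 it follows from Eq.~(\ref{eq:forced}), because $h+1<2.72<(\gamma-1)(1+w)$ and so
$L+t_j\le(h+1)Z\le(\gamma-1)u_j$.
\end{proof}

We turn to the case where a positive bound on $C^*$ is announced in advance.
We choose the time unit so that this bound is $1$.
The {\em content} of a machine is the total certified time of its jobs, and the {\em excess} of a job is $p_j^A-\sigma_j$.
A machine that has received a job is {\em open} while its content is below $1$, and {\em closed} afterwards.
A job is {\em small} if $u_j\le\frac12$, and {\em large} otherwise.
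The algorithm {\sc Stretch} in Figure~\ref{fig:stretch} keeps at most one open machine for each of these two classes.

\begin{figure}[htb]
\begin{center}
\framebox{\begin{minipage}{0.93\textwidth}
Algorithm {\sc Stretch}. When the job $J_j$ arrives:
\begin{enumerate}
\item Take the open machine of its class or, if there is none, an unused machine.
If neither exists, go to Step 3.
\item Let $v$ be the content of that machine. Assign $J_j$ to it, and decide as follows:
\begin{itemize}
\item[2.1] if $u_j\le\frac12$, follow the Golden rule;
\item[2.2] if $\frac12<u_j\le1$, test $J_j$ if and only if $t_j<\frac12$ and $v+t_j<1$;
\item[2.3] if $u_j>1$, test $J_j$.
\end{itemize}
Then wait for the next job.
\item Assign $J_j$ and all later jobs to the only open machine, or to any machine if all are closed.
Follow the Golden rule for these jobs.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{The algorithm {\sc Stretch}, for instances with $C^*\le1$.\label{fig:stretch}}
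\end{figure}

\begin{theorem}\label{thm:known}
For every $m\ge2$ and every instance with $C^*\le1$, the makespan of {\sc Stretch} is at most $\frac52$.
Hence the ratio $\frac52$ is achievable when $C^*$ is known in advance.
\end{theorem}
\begin{proof}
Consider first the jobs assigned in Step 2.
A machine for small jobs has content below $\frac32$, so its load is below $\frac32\varphi<\frac52$ by Lemma~\ref{lem:gold}.

A job with $u_j>1$ has $p_j^A=\rho_j\le1$, because $C^*\le1$. It has no excess.
Now consider a job of Step 2.2 that has positive excess and leaves its machine open.
If it is tested, then $\sigma_j=u_j>\frac12$, and its excess is at most $t_j<\frac12$.
If it is untested, then $t_j\ge\frac12$, since otherwise it would close the machine.
So again $\sigma_j\ge\frac12$ and the excess is at most $\frac12$.
An open machine can hold only one such job.
Thus an open machine for large jobs, of content $v$, has load at most $v+\min\{v,\frac12\}$.

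A job tested in Step 2.2 therefore completes by time $v+\frac12+t_j+u_j<\frac52$.
Any other large job takes at most $1$ time, and completes by time $v+\frac12+1<\frac52$.

Suppose Step 3 is reached, so that at least $m-1$ machines are closed.
If all are closed, then by Eq.~(\ref{eq:opt}) the remaining jobs have optimal time $0$, and the Golden rule spends no time on them.
Otherwise the open machine has some content $v<1$ and, whatever its class, load at most $2v$.
By Eq.~(\ref{eq:opt}), the remaining jobs have total optimal time at most $1-v$.
The final load of this machine is at most $2v+\varphi(1-v)\le2$.
\end{proof}

\section{Lower bounds on competitive ratios}
A job sequence may end at any moment, so a competitive algorithm must meet its ratio on every prefix.
We use this first against randomized and then against deterministic algorithms.

\subsection{On expected competitive ratios}
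The following random instance does not depend on the algorithm.
Almost all of its jobs are worth testing.
A few are not, and these prevent the algorithm from testing on machines whose load is close to its makespan.

\begin{instance}\label{ins:rand}
Let $t=\frac6{11}$ and $\varepsilon=m^{-1/3}$.
With $B_j$ as in Eq.~(\ref{eq:B}), the job $J_j$ has $t_j=tB_j$ and $u_j=B_j$.
Independently for each job, $p_j=u_j$ with probability $\varepsilon$, and $p_j=0$ otherwise.
\end{instance}

\begin{lemma}\label{lem:calc}
For $t=\frac6{11}$ and every $b>0$,
\[
b+1+2\ln\Big(1+\frac1b\Big)>3.385\quad\mbox{and}\quad b+1+t+2\ln\Big(1+\frac tb\Big)>3.385.
\]
\end{lemma}
\begin{proof}
For $s>0$, the function $b+2\ln(1+\frac sb)$ has derivative $1-\frac{2s}{b(b+s)}$, so it is smallest where $b(b+s)=2s$.
The first expression is smallest at $b=1$, with value $3.3862\ldots$.
The second is smallest at $b=\frac{\sqrt{141}-3}{11}$, with value $3.3851\ldots$.
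\end{proof}

\begin{theorem}\label{thm:rand}
For all sufficiently large $m$, every randomized algorithm for $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$
has expected competitive ratio greater than $2.294$.
\end{theorem}
\begin{proof}
Run an expected $c$-competitive algorithm on the first $n$ jobs of Instance~\ref{ins:rand}.
As in Yao's principle~\cite{Yao77}, expectations are over both the instance and the algorithm.
Let $D_j$ be $1$ plus the makespan after $J_j$, with $D_0=1$.
Lemma~\ref{lem:pack} applies to every realization of $J_1,\ldots,J_j$.
Conditioning on that realization gives
\begin{equation}\label{eq:D}
E[D_j/B_j]\le c+E[1/B_j].
\end{equation}
Since $B_{j+1}\ge(1+\frac t{m-1})B_j$, the sum $\sum_j1/B_j$ is bounded independently of $n$.

Every job has $p_j^A\le(1+t)B_j\le3\rho_j$, so $D_n\le3mB_{n+1}$.
Moreover $\ln\frac{B_{j+1}}{B_j}\le\frac{\rho_j}{(m-1)B_j}$ and $E[\rho_j/B_j]\le t+\varepsilon$. Hence
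\begin{equation}\label{eq:logD}
E[\ln D_n]\le\ln(3m)+\frac{n(t+\varepsilon)}{m-1}.
\end{equation}

Define $b_j>0$ so that $J_j$ starts on a machine of load $b_jB_j-1$, and let $\Delta_j=\ln(1+\frac{p_j^A}{b_jB_j})$.
On each machine the values $\Delta_j$ telescope to the logarithm of $1$ plus its final load. Therefore
\begin{equation}\label{eq:tele}
\sum_{j=1}^n\Delta_j\le m\ln D_n.
\end{equation}

Call $J_j$ {\em risky} if it is tested and $(b_j+1+t)B_j>(1+\varepsilon)D_{j-1}$.
Whether $J_j$ is risky is determined before $p_j$ is drawn.
So a risky job gives $D_j>(1+\varepsilon)D_{j-1}$ with conditional probability at least $\varepsilon$.
Since $D_j$ never decreases, the number $R$ of risky jobs satisfies
\begin{equation}\label{eq:risky}
\varepsilon\ln(1+\varepsilon)\,E[R]\le E[\ln D_n].
\end{equation}

If $J_j$ is untested, then $D_j/B_j\ge b_j+1$ and $\Delta_j=\ln(1+\frac1{b_j})$.
If it is tested but not risky, then $(1+\varepsilon)D_j/B_j\ge b_j+1+t$ and $\Delta_j\ge\ln(1+\frac t{b_j})$.
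By Lemma~\ref{lem:calc},
\[
\sum_{j=1}^n\Big((1+\varepsilon)\frac{D_j}{B_j}+2\Delta_j\Big)\ge3.385\,(n-R).
\]
Take expectations, apply Eqs.~(\ref{eq:D}--\ref{eq:risky}), divide by $n$, and let $n$ tend to infinity. This gives
\[
(1+\varepsilon)c+\frac{2m(t+\varepsilon)}{m-1}\ge3.385\Big(1-\frac{t+\varepsilon}{(m-1)\,\varepsilon\ln(1+\varepsilon)}\Big).
\]
With $\varepsilon=m^{-1/3}$, we obtain $c\ge3.385-\frac{12}{11}-O(m^{-1/3})$.
Finally, $3.385-\frac{12}{11}>2.294$.
\end{proof}

\subsection{On deterministic competitive ratios}
Against a deterministic algorithm, the adversary may choose $p_j$ after seeing how $J_j$ is handled.
We first show that the constant in Theorem~\ref{thm:guard} is the best possible for list algorithms.

\begin{theorem}\label{thm:list}
For every $c<1+\varphi+\ln\varphi$ and all sufficiently large $m$,
no deterministic list algorithm for $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$ is $c$-competitive.
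\end{theorem}
\begin{proof}
The function $f(b)=b+\ln(1+\frac1b)$ is increasing for $b\ge1$, and $f(\varphi)=\varphi+\ln\varphi>c-1$.
Choose $\beta\in(1,\varphi)$ with $f(\beta)>c-1$.
Since $\frac\varphi\beta>1$, we can then choose $\delta\in(0,\frac1\varphi)$ and $\varepsilon\in(0,\frac14)$ such that
\[
f(\beta)-\varepsilon>c-1,\qquad\ln\Big(1+\frac{\varphi x}\beta\Big)\ge x+\varepsilon\quad\mbox{for }x\in\{\delta,\varphi\delta\}.
\]
Let $m>1+\frac1\varepsilon$, and suppose a list algorithm is $c$-competitive.

The adversary keeps $\rho_j\le B_j$ for every job.
It begins with $m$ jobs having $t_j=u_j=p_j=1$, after which all loads are positive.
Before a later job $J_j$, let $\ell_1,\ldots,\ell_m$ be the loads, let $L=bB_j$ be the smallest, and put
\[
\Phi=\sum_{i=1}^m\ln\frac{\ell_i}{B_j}.
\]
By Lemma~\ref{lem:pack}, $\ell_i\le cB_j$ for all $i$, so $\Phi\le m\ln c$.
If $\rho_j=xB_j$ with $x\le1$, then $J_j$ changes $\Phi$ by
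\begin{equation}\label{eq:Phi}
\ln\Big(1+\frac{p_j^A}L\Big)-m\ln\Big(1+\frac x{m-1}\Big)\ \ge\ \ln\Big(1+\frac{p_j^A}L\Big)-x-\frac1{m-1}.
\end{equation}

\noindent{\bf Case 1:} $b\le\beta$.
The job has $t_j=\delta B_j$ and $u_j=\varphi t_j$.
The adversary sets $p_j=u_j$ if it is tested, and $p_j=0$ otherwise.
In both cases $p_j^A=\varphi\rho_j$ and $x\in\{\delta,\varphi\delta\}$.
Hence $\ln(1+p_j^A/L)\ge x+\varepsilon$.

\noindent{\bf Case 2:} $b>\beta$.
Let $x=\ln(1+\frac1b)-\varepsilon$. Since $1<b\le c<3.1$, we have $0<x<1$.
The job has $t_j=xB_j$ and $u_j=B_j$.
If it were tested, then $p_j=u_j$ would produce the load $(f(b)-\varepsilon+1)B_j>cB_j$, while $C^*\le B_j$ by Lemma~\ref{lem:pack}.
So it is untested, and the adversary sets $p_j=0$.
Then $\rho_j=xB_j$ and $\ln(1+p_j^A/L)=x+\varepsilon$.

By Eq.~(\ref{eq:Phi}), each job raises $\Phi$ by at least $\varepsilon-\frac1{m-1}>0$.
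After finitely many jobs $\Phi$ exceeds $m\ln c$, a contradiction.
\end{proof}

An unrestricted algorithm can keep some machines lightly loaded.
The jobs below force it to fill almost all the machines, unless it accepts a ratio of $\frac52$.

\begin{instance}\label{ins:layer}
A {\em layer of width $q$} consists of jobs with $t_j=1$ and $u_j=2$.
The adversary sets $p_j=2$ if $J_j$ is tested, and $p_j=0$ otherwise.
It releases such jobs until their total optimal time is $2q-1$ or $2q$.
\end{instance}

\begin{lemma}\label{lem:layer}
A layer of width $q$ fits on $q$ machines within $2$.
If the algorithm gives a machine layer jobs of total optimal time $k$, then they add at least $\lceil\frac32k\rceil$ to its load.
\end{lemma}
\begin{proof}
Each pair $(p_j^A,\rho_j)$ is $(3,2)$ or $(2,1)$, which gives the second claim.
For the first, place each job of optimal time $2$ alone and pair up the others.
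\end{proof}

We finish the remaining machines with tiny tests that may hide a long job, as in~\cite{AE21}.

\begin{theorem}\label{thm:five}
For every $m\ge2$, every deterministic algorithm for $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$
has competitive ratio at least $\frac52-\frac9{4m+2}$.
If $C^*$ is known in advance, the ratio is still at least $\frac52-\frac{15}{4m+2}$.
\end{theorem}
\begin{proof}
Let $\eta=\frac1{m-1}$ and $B=2+3\eta$.
The two claimed bounds equal $1+\frac3B$ and $\frac5B$, respectively.
If the optimum has to be announced, the adversary announces $B$.
It releases a layer of width $m-1$, of total optimal time $K$.

\noindent{\bf Case 1:} Some load is at least $5$.
Stopping here gives the ratio $\frac52$ or more.
If $B$ was announced, the adversary adds a job with $t_j=u_j=B$.
Then $C^*=B$, and the ratio is at least $\frac5B$.

\noindent{\bf Case 2:} All loads are below $5$.
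By Lemma~\ref{lem:layer}, the $i$th machine holds total optimal time $k_i\in\{0,1,2\}$, and its load is $0$, $2$, or at least $3$, respectively.
Let $D$ be the total work needed to raise every load to at least $3$.
The sum $\sum_i(2-k_i)=2m-K$ is $2$ or $3$.
In the first case $D\le3$, and in the second $D\le4$. Hence
\begin{equation}\label{eq:KD}
K+D\le2m+1=(m-1)B.
\end{equation}
The adversary now releases jobs with $t_j=\eta$ and $u_j=3B$.
It sets $p_j=0$ as long as they are tested on machines of load below $3$.
All loads are multiples of $\eta$, so these jobs have total time at most $D$.
The first job treated differently gets $p_j=B-\eta$ and ends the sequence.
It is untested or starts no earlier than time $3$, so $C^A\ge3+B$.

The layer fits on $m-1$ machines, and leaves gaps below $B$ that are multiples of $\eta$.
By Eq.~(\ref{eq:KD}), the jobs of optimal time $\eta$ fit in these gaps.
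The last job takes the remaining machine.
Thus $C^*=B$, and the ratio is at least $1+\frac3B\ge\frac5B$.
\end{proof}

Theorems~\ref{thm:known} and~\ref{thm:five} show that the best deterministic ratio with a known optimum tends to $\frac52$.
When the optimum is unknown, the adversary can repeat layers on growing scales, and the load left by one layer makes the next harder.
We direct jobs to lightly loaded machines with the following device.
It generalizes the last job in the two-machine constructions of~\cite{AE21,GCL23}.

\begin{lemma}\label{lem:probe}
Let $A$ be deterministic and $c$-competitive.
Suppose the jobs so far fit on $m-1$ machines within $B$, and let $0<s\le B$.
If the next job has $t_j=s$ and $u_j=B+\frac sc$, then $A$ assigns it to a machine of load at most $(c-1)B-\frac sc$.
\end{lemma}
\begin{proof}
Let $\ell$ be the load of the chosen machine.
If $J_j$ is untested, then $p_j=0$ gives $C^*\le B$, so $\ell+u_j\le cB$.
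If it is tested, then $p_j=u_j$ gives $C^*\le u_j$, so $\ell+s+u_j\le cu_j$.
Both inequalities rearrange to the claim.
\end{proof}

Such a job, with $p_j=0$, is a {\em probe of size $s$}.
Its optimal time is $s$, and it adds at least $s$ to the load of its machine.

\begin{theorem}\label{thm:strict}
For $m\ge60000$, no deterministic algorithm for $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$ is $2.505$-competitive.
\end{theorem}
\begin{proof}
Suppose an algorithm is $c$-competitive with $c=2.505$.
Let $q$ be the largest multiple of $40$ below $m$, so that $m-40\le q\le m-1$. Let $y=3+\frac1{14}$.

The adversary plays in rounds.
At the start of a round, the old jobs fit on $q$ machines within $\frac1{20}$.
We call a machine {\em nearly empty} if its load at that moment is at most $\frac1{100}$, and {\em short} if that load is below $\frac1{14}$.
Let $a_r$ and $b_r$ be the numbers of nearly empty and of short machines in round $r$.
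A round has three steps.
\begin{enumerate}
\item Release a layer of width $\frac{39}{40}q$.
The old jobs fit on $\frac q{40}$ machines within $2$, so all the jobs fit on $q$ machines within $2$.
\item Release $q$ probes of size $\frac1{20}$, with $B=2.05$.
Lemma~\ref{lem:probe} applies, since each of the $q$ offline machines can take one of them.
\item Release $\frac q5$ probes of size $\frac14$, with $B=2.1$.
To see that Lemma~\ref{lem:probe} applies, spread the old jobs and the probes of Step 2 over the $q$ offline machines, using at most $\frac1{10}$ on each.
Add the layer to $\frac{39}{40}q$ of these machines, and eight new probes to each of the others.
\end{enumerate}
All the jobs now fit on $q$ machines within $2.1$.
For the next round we enlarge the time unit by a factor $42$, which restores the starting condition.
In the present unit, a machine will be nearly empty if its final load is at most $0.42$, and short if that load is below $3$.

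After Step 1, every load is at most $2c=5.01$.
Let $k_i$ be the total optimal time of the jobs of this layer on the $i$th machine.
By Lemma~\ref{lem:layer}, $k_i\le3$, and $k_i=3$ only on a nearly empty machine. Therefore
\begin{equation}\label{eq:R}
R_r:=\sum_{i=1}^m\max\{2-k_i,0\}\le2m-\Big(\frac{39}{20}q-1\Big)+a_r\le\frac m{20}+79+a_r.
\end{equation}
A machine with $k_i\ge2$ has load at least $3$, so $b_{r+1}\le R_r$.

The bound of Lemma~\ref{lem:probe} is below $3.066$ in Step 2 and below $3.061$ in Step 3.
So every probe goes to a machine of load below $y$.
For a machine of load $\ell$ after Step 1, define its {\em capacity} as $y-\ell+\frac14$ if $\ell<y$, and as $0$ otherwise.
The total size of the probes it receives is at most its capacity.

A machine that is not short has capacity at most $\frac{13}4$ if $k_i=0$, at most $\frac54$ if $k_i=1$, and $0$ if $k_i\ge2$.
For a short machine, these bounds increase by at most $\frac1{14}+\frac14=\frac9{28}$.
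Thus the total capacity is at most $\frac{13}8R_r+\frac9{28}b_r$.

The probes have total size $\frac q{10}\ge\frac m{10}-4$.
A machine that ends with load at most $0.42$ leaves at least $y+\frac14-0.42>2.9$ of its capacity unused.
For $r\ge2$ it follows that
\[
2.9\,a_{r+1}\le\frac{13}8R_r+\frac9{28}R_{r-1}-\frac m{10}+4.
\]
Let $a=\limsup_ra_r$, which lies in $[0,m]$.
Since $\frac{13}8+\frac9{28}=\frac{109}{56}$, Eq.~(\ref{eq:R}) gives
\[
2.9\,a\le\frac{109}{56}\Big(\frac m{20}+79+a\Big)-\frac m{10}+4\le2a-\frac{3m}{1120}+158.
\]
For $m\ge60000$ this forces $a<0$, a contradiction.
\end{proof}

\section{Conclusion}
We determined two limiting competitive ratios for fully online scheduling with general testing times.
They are $1+\varphi+\ln\varphi$ for deterministic list algorithms, and $\frac52$ for deterministic algorithms that know the optimal makespan.
For unrestricted algorithms on sufficiently many machines, the best deterministic ratio lies between $2.505$ and $3.0993$,
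and the best randomized ratio lies between $2.294$ and $3.0993$.
In particular, randomization cannot bring the ratio down to $2$, and knowing the optimum strictly helps deterministic algorithms.

The two remaining gaps are open.
By Theorem~\ref{thm:list}, a deterministic algorithm with a smaller limiting ratio must sometimes pass over the least loaded machine.
Our bounds also leave open whether randomization beats every deterministic algorithm on many machines with general testing times,
as it does on two~\cite{GCL23}.

\end{document}
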